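# Shapley Values Meet the Decision Boundary: A Curvature-Free Formula for Hard Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth model with many small features, Shapley values are close to integrated gradients. A predicted label, however, is not smooth: its gradient vanishes almost everywhere. What do its Shapley values measure? We prove that they are an average of normals to the decision boundary, taken near the point where the segment from the baseline to the input crosses it. With $n$ pooled features of comparable size, the relative error is $O(n^{-1/2})$. The result holds whenever the boundary is the graph of a difference of convex Lipschitz functions, and it extends to ReLU networks of any depth. It needs no monotonicity and no bound on curvature or dimension. We show that the rate is optimal. For boundaries that are only Lipschitz, the formula still holds, with sharp relative error $n^{-1/4}$.

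## 1. Introduction

Shapley values are a standard way of sharing the output of a model among its input features (Lundberg & Lee, 2017). Their definition is combinatorial, but for smooth models there is a geometric description. When each feature is small, they approach the integral of the gradient along the segment from the baseline to the input (Aumann & Shapley, 1974; Sundararajan et al., 2017).

Often the output to be explained is a decision, such as the acceptance of a loan or the flagging of a document. Gradients of this output carry no information. Its exact Shapley values are #P-hard to compute, already for a linear rule (Deng & Papadimitriou, 1994), and they can differ from those of the underlying score (Kumar & Chandran, 2021). Existing descriptions are either confined to linear rules with nonnegative weights, or are limit theorems for a fixed model in fixed dimension. This leaves open whether the Shapley values of the decision of a given nonlinear classifier obey a geometric formula with controlled error.

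We show that they do. Suppose that the segment crosses the decision boundary after a fraction $\tau$ of its length. Keep each feature independently with probability $\tau$, slide the masked input parallel to the segment until it meets the boundary, and record the normal there. **The Shapley value of a feature is, up to a second-order error, its displacement times the mean of these normals.** The error is controlled by a Rademacher average $\sigma$ of the features. The main term has size $O(\sigma)$, and for features of comparable size the error is $O(\sigma^2)$, however many facets or kinks the boundary has.

The proof writes the label as the derivative, along the segment, of a difference of convex functions. Replacing this derivative by a sum of finite differences makes the Shapley integral telescope. The cost of the replacement is a sum of Bregman divergences. These are nonnegative, so one integration by parts bounds them all.

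**Summary of the paper.** Section 2 introduces the setting. Section 3 contains the main result, Theorem 3.1, and its expression in terms of normals. Section 4 treats general scores and multiple crossings, with ReLU networks as the leading example. Section 5 gives the rate for Lipschitz boundaries and matching lower bounds. Sections 6 and 7 discuss the assumptions and conclude. Complete proofs are in the Appendix.

### 1.1. Related work

**Linear thresholds.** Neyman (1982) considers a threshold rule with nonnegative weights summing to one. He proves that its Shapley value approaches the weight vector in $\ell_1$ as the largest weight vanishes, provided the threshold is not too close to $0$ or $1$. Kurz (2018) seeks explicit error bounds for results of this kind. Bennett et al. (2021) show that the Shapley values of a regular monotone halfspace are approximately affine in its weights, in $\ell_2$. The sign condition matters, since Neyman (1988) shows that the limit can fail to exist for signed weights. Our bound holds in $\ell_2$ for all signs, and we show that no such bound holds in $\ell_p$ for $p<2$.

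**Kinks and corners.** Averaging derivatives over perturbations of the segment is an idea from the theory of non-atomic games. Hart (1980) uses Gaussian perturbations for market games. Mertens (1988) uses Cauchy perturbations, and handles discontinuities by integrating along the segment before differentiating. The closest work to ours is that of Neyman & Smorodinsky (2004), who study limits of Shapley values for nonsmooth functions of finitely many measures, including two-house majority games. These works concern limiting games. To our knowledge, no finite-sample formula with dimension-free error was known for nonlinear decision rules.

**Normals as explanations.** Wang et al. (2022) propose using normals to nearby decision boundaries as attributions. Our results identify the normals that the Shapley value selects.

## 2. Classifier under masking

### 2.1. General description

A *mask* $z\in\{0,1\}^n$ records which features take their input value, while the others take their baseline value. We assume that the classifier sees the mask through a sum
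$$
Az:=\sum_{i=1}^n z_ia_i\in V ,
$$
where $(V,\|\cdot\|)$ is any finite-dimensional real normed space. For a network with first layer $W_1$, input $x$ and baseline $x'$, the vector $a_i$ is $(x_i-x_i')$ times column $i$ of $W_1$. For a model that pools token embeddings, $a_i$ is the change caused by unmasking token $i$.

The baseline is represented by $0$ and the input by $d:=\sum_i a_i$. Given a decision region $\Omega\subseteq V$, the *label* is
$$
g(z):=\mathbf 1\{Az\in\Omega\}.
$$

**Size of the features.** With independent uniform signs $\varepsilon_i$, set
$$
\sigma:=\mathbb E\Big\|\sum_i\varepsilon_ia_i\Big\|,\qquad
\Delta:=\sup_{\|\alpha\|_2\le1}\mathbb E\Big\|\sum_i\varepsilon_i\alpha_ia_i\Big\| .
$$
If $V$ is Euclidean, then $\sigma^2\le\sum_i\|a_i\|^2$ and $\Delta\le\max_i\|a_i\|$. If $V=\mathbb R^m$ has the sup norm and $A$ has rows $w_1,\dots,w_m$, the usual sub-Gaussian maximal inequality gives
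$$
\sigma\le\sqrt{2\log(2m)}\,\max_k\|w_k\|_2,\qquad \Delta\le\sqrt{2\log(2m)}\,\max_{k}\|w_k\|_\infty. \tag{1}
$$

For a linear form $p$ on $V$, we write $\|p\|_*$ for its dual norm and $A^\top p:=(\langle p,a_i\rangle)_i$. The letters $c,C$ denote positive absolute constants, and $C_r$ a constant depending only on $r$. Their values may change from line to line.

### 2.2. Reminder on Shapley values

For $u:\{0,1\}^n\to\mathbb R$, let $D_iu(z)$ be the value of $u$ with $z_i$ set to $1$ minus its value with $z_i$ set to $0$. Let $\mathbb E_t$ be the expectation when the $z_i$ are independent Bernoulli$(t)$. The *weighted Banzhaf value* at rate $t$ is
$$
B_t(u):=(\mathbb E_tD_iu)_{i\le n}.
$$
By the formula of Owen (1972), the Shapley value is $\phi(u)=\int_0^1B_t(u)\,\mathrm dt$. More generally, we set
$$
\phi^\psi(u):=\int_0^1\psi(t)B_t(u)\,\mathrm dt .
$$
Beta densities $\psi$ give the Beta Shapley values of Kwon & Zou (2022).

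### 2.3. Decision boundary

A *margin* is a function $\rho:V\to\mathbb R$ such that
$$
\rho(y+sd)=\rho(y)+s\qquad\text{for all }y\in V,\ s\in\mathbb R .
$$
It *describes* $\Omega$ if $\{\rho>0\}\subseteq\Omega\subseteq\{\rho\ge0\}$, so ties may be broken arbitrarily. The boundary is then a graph in direction $d$, and the line through $y$ parallel to $d$ meets it at $y-\rho(y)d$. The *crossing time* is $\tau:=-\rho(0)$.

We call a function **$L$-DC** if it is the difference of two convex $L$-Lipschitz functions. This places no bound on its second derivatives.

## 3. Difference-of-convex boundaries

### 3.1. Shapley value of the label

**Theorem 3.1 (Shapley meets the margin).** *Let $\Omega$ be described by an $L$-DC margin $\rho$ with crossing time $\tau\in[r,1-r]$, where $0<r\le1/2$. Let $\psi\in C^1([0,1])$ satisfy $|\psi|,|\psi'|\le1$. Then*
$$
\big\|\phi^\psi(g)-\psi(\tau)\,B_\tau(\rho\circ A)\big\|_2\le \frac{C L^2\sigma^2}{r^2}. \tag{2}
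$$

The proof is in Appendix A. The choice $\psi=1$ gives the Shapley value. The theorem replaces a discontinuous function and all masking rates by a Lipschitz function and a single rate.

### 3.2. From the margin to the normal

Write $\rho=\rho_1-\rho_2$ with $\rho_1,\rho_2$ convex and $L$-Lipschitz. A *normal field* is any map $\nu(z)=p_1(z)-p_2(z)$, where $p_k(z)$ is a subgradient of $\rho_k$ at $Az$. If $\rho$ is differentiable at $Az$, one can take $\nu(z)=\nabla\rho(Az)$. This is the normal to the boundary at $Az-\rho(Az)d$, scaled so that $\langle\nu(z),d\rangle=1$.

**Theorem 3.2 (Shapley meets the normal).** *Make the assumptions of Theorem 3.1.*

*(a) For every normal field $\nu$,*
$$
\big\|\phi(g)-A^\top\mathbb E_\tau[\nu]\big\|_2\le\frac{CL^2\sigma^2}{r^2}+\frac{2L\Delta}{r}. \tag{3}
$$

*(b) If a linear form $\nu_0$ satisfies $|\rho(\tau d+y)-\langle\nu_0,y\rangle|\le K\|y\|^2$ for all $y$, then*
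$$
\big\|\phi(g)-A^\top\nu_0\big\|_2\le \frac{C(L^2+K)\sigma^2}{r^2}.
$$

The proof is in Appendix C. We draw four consequences.

(i) Let $V$ be Euclidean with $\|a_i\|=O(1/n)$, and fix $L$ and $r$. The error in (3) is then $O(1/n)$. The entries of $\phi(g)$ sum to one, so $\|\phi(g)\|_2\ge n^{-1/2}$. Hence **the relative error is $O(n^{-1/2})$ in any dimension**. By Cauchy–Schwarz, so is the $\ell_1$ error.

(ii) In (2), the weight $\psi$ enters only through the scalar $\psi(\tau)$. Thus **smooth weightings with $\psi(\tau)>0$ all give the same explanation of a label**, up to scale and second-order terms.

(iii) Each vector $A^\top\nu(z)$ has norm at most $CL\sigma$, by Lemma G.2. Averaging over $k$ independent masks therefore estimates $A^\top\mathbb E_\tau[\nu]$ with root mean square error at most $CL\sigma/\sqrt k$. In the setting of (i), **$O(\epsilon^{-2})$ normals give the whole vector of Shapley values** to relative error $\epsilon+O(n^{-1/2})$.

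(iv) At a corner, the Shapley value mixes the normals of the facets. The next statement makes this explicit.

**Corollary 3.3 (Polytopes).** *Let $g(z)=1$ exactly when $\langle w_k,z\rangle\ge\theta_k$ for all $k\le m$. Suppose that the entries of each $w_k$, of arbitrary signs, sum to one, and that $\tau:=\max_k\theta_k\in[r,1-r]$. Let $\pi_k$ be the probability, at rate $\tau$, that $k$ is the first index minimizing $\langle w_k,z\rangle-\theta_k$. Then*
$$
\Big\|\phi(g)-\sum_k\pi_kw_k\Big\|_2\le C_r\Big(\log(2m)\max_k\|w_k\|_2^2+\sqrt{\log(2m)}\,\max_k\|w_k\|_\infty\Big).
$$

This is (3) together with (1), applied to the concave margin $\rho(y)=\min_k(y_k-\theta_k)$. For entries of size $O(1/n)$, the relative error tends to zero with as many as $\exp(o(\sqrt n))$ facets.

## 4. General scores: the example of ReLU networks

A classifier is usually given by a score $\Phi$, with $\Omega=\{\Phi\ge0\}$. Its boundary need not be a graph, and the segment may cross it several times.

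### 4.1. Reminder on convex decompositions

ReLU networks are differences of convex functions (see, e.g., Zhang et al., 2018). We recall the construction in order to track the constant.

Give the first-layer preactivations the sup norm, so that each of them is $1$-DC. If a unit equals $P-Q$, with $P,Q$ convex and $L$-Lipschitz, then its positive part $\max(P,Q)-Q$ is $L$-DC. A combination $\sum_jw_j(P_j-Q_j)$ of such units equals
$$
\sum_j(w_j^+P_j+w_j^-Q_j)-\sum_j(w_j^+Q_j+w_j^-P_j),
$$
which is $\|w\|_1L$-DC. Biases do not affect these constants. The score is therefore $L$-DC with
$$
L=\prod_{\ell\ge2}\|W_\ell\|_{\infty\to\infty}. \tag{4}
$$

### 4.2. Shapley value for several crossings

Let $\Phi=H_1-H_2$ with $H_1,H_2$ convex and $L$-Lipschitz. Set $h_j(t):=H_j(td)$ and $F:=h_1-h_2$. By a *slope* on an interval we mean a difference quotient between two of its points.

For $\lambda,\delta>0$, we say that the segment is *$(\lambda,\delta)$-transversal* if $F$ has finitely many zeros $\tau_1,\dots,\tau_N$ in $[0,1]$ and the following hold:

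1. The intervals $I_k=[\tau_k-\delta,\tau_k+\delta]$ are disjoint and contained in $[0,1]$.
2. On each $I_k$, all slopes of one of $h_1,h_2$ exceed all slopes of the other by at least $2\lambda$.
3. On $[0,1]\setminus\bigcup_kI_k$, we have $|F|\ge\lambda\delta$.

Let $\eta_k=1$ if $F$ increases on $I_k$, and $\eta_k=-1$ otherwise.

**Theorem 4.1 (Several crossings).** *Suppose that the segment is $(\lambda,\delta)$-transversal. Then there are $(L/\lambda)$-DC margins $\rho^{(k)}$, with crossing times $\tau_k$, such that $\Phi$ and $\eta_k\rho^{(k)}$ have the same sign on*
$$
\{td+y:\ |t-\tau_k|\le\delta/2,\ \|y\|<\lambda\delta/(8L)\},
$$
*and*
$$
\Big\|\phi(g)-\sum_{k=1}^N\eta_k\,B_{\tau_k}(\rho^{(k)}\circ A)\Big\|_2\le C(N+1)\Big(\frac{L\sigma}{\lambda\delta}\Big)^2 . \tag{5}
$$
*Each $B_{\tau_k}(\rho^{(k)}\circ A)$ is within $2L\Delta/(\lambda\delta)$ of $A^\top\mathbb E_{\tau_k}[\nu^{(k)}]$, for any normal field $\nu^{(k)}$ of $\rho^{(k)}$.*

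*Moreover, for any $L$-DC score $\Phi$ and almost every $\theta\in\mathbb R$, the segment is $(\lambda,\delta)$-transversal for $\Phi-\theta$, for some $\lambda,\delta>0$ depending only on $h_1,h_2,\theta$.*

The proof is in Appendix D. We point out three features of the result.

(i) **Transversality is a one-dimensional condition.** It involves only $h_1$ and $h_2$, so it is unchanged when features are split into finer ones.

(ii) For a ReLU network, (1) and (4) give a bound whose **only explicit dependence on width is logarithmic**. The number of linear regions does not appear.

(iii) If $\Phi$ is $C^2$ near the crossings, the argument for Theorem 3.2(b) replaces the sum in (5) by
$$
\sum_k \frac{A^\top\nabla\Phi(\tau_kd)}{|F'(\tau_k)|},
$$
with a constant that now depends on curvature. This is what integrated gradients gives when the derivative of the step function is read as a Dirac mass.

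## 5. Lipschitz boundaries and lower bounds

In Euclidean space the formula holds without convexity, at a slower rate.

**Theorem 5.1 (Lipschitz margins).** *Let $V$ be Euclidean. Let $\Omega$ be described by an $L$-Lipschitz margin $\rho$ with crossing time $\tau\in[r,1-r]$, where $0<r\le 1/2$. Then*
$$
\|\phi(g)-B_\tau(\rho\circ A)\|_2\le C_r(L\sigma)^{3/2}.
$$

**Theorem 5.2 (Both exponents are optimal).**

*(a) For every even $k\ge 2$ and every even $N$ larger than an absolute constant, there is a linear classifier on $k+N$ features with $L=1$, $\tau=1/2$, $\sigma^2\le2/k$ and $\Delta\le1/k$, such that*
$$
\|\phi(g)-B_\tau(\rho\circ A)\|_p\ge c\,N^{1/p-1/2}/k\qquad\text{for all }1\le p\le2 .
$$

*(b) For every sufficiently large even $n$, there is a Euclidean example with a $\sqrt2$-Lipschitz margin, $\tau=1/2$ and $\|a_i\|\le\sqrt2/n$, in which $B_\tau(\rho\circ A)$ is at $\ell_2$ distance at least $cn^{-3/4}$ from every multiple of $\phi(g)$.*

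The proofs are in Appendices E and F.

(i) Part (a) with $p=2$ shows that $\sigma^2$ cannot be improved in (2). Taking $N=k$ gives an example with $\|a_i\|=O(1/n)$.

(ii) Letting $N\to\infty$ in part (a) shows that **no bound in terms of $\sigma$ and $\Delta$ holds in $\ell_p$ for $p<2$**.

(iii) In part (b), $\sigma\le\sqrt{2/n}$. So the exponent $3/2$ is sharp, and **the convexity assumption in Theorem 3.1 cannot be removed**.

## 6. Limitation

The bounds are useful when $L\sigma$ is small. This means that many features contribute, and that the noise from masking is small compared with the displacement from baseline to input. For deep networks, the product (4) may be pessimistic.

The mask must enter through a linear map followed by a function with a controlled Lipschitz constant. We do not establish such control for stacked self-attention layers. The bounds also deteriorate when the input or the baseline approaches the boundary, or when a crossing becomes tangential.

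Finally, our $\ell_2$ estimates do not imply Neyman's $\ell_1$ theorem for nonnegative weights of very different sizes. Theorem 5.2(a) shows that his conclusion does not extend to our setting.

## 7. Conclusion and future work

The Shapley values of a predicted label are averaged normals to the decision boundary. Their expression through the margin has error of order $\sigma^2$ for difference-of-convex boundaries, and $\sigma^{3/2}$ for Lipschitz boundaries in Euclidean space. Both orders are optimal. Natural next questions are to describe tangential crossings, and to find which monotone nonlinear classifiers admit an $\ell_1$ bound for features of arbitrary relative sizes.

---

# Appendix

**Organization of the Appendix.** Appendix A reduces Theorem 3.1 to a bound on Bregman divergences, which Appendix B proves. Appendices C to F prove the remaining theorems in order. Appendix G contains two standard lemmas used throughout.

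At masking rate $t$, we write
$$
v:=t(1-t),\qquad \xi(z):=\sum_i(z_i-t)a_i,\qquad M_\alpha(z):=\sum_i\alpha_i(z_i-t),
$$
so that $Az=td+\xi(z)$. We write $z^j$ for $z$ with coordinate $j$ flipped, and $\mathcal D:=\sum_jD_j$.

Multiplying the norm of $V$ by $L$ multiplies $\sigma$ and $\Delta$ by $L$, and makes $L$-Lipschitz functions $1$-Lipschitz. **We therefore take $L=1$ in Appendices A to E.**

## A. Proof of Theorem 3.1

**Preliminaries.** Let $f:=\rho\circ A$, $s:=t-\tau$ and $J:=[\tau-r/2,\tau+r/2]$. On $J$ we have $\min(t,1-t)\ge r/2$ and $v\ge r/4$. Since $\rho(td)=s$ and $\rho$ is $2$-Lipschitz,
$$
|f-s|\le2\|\xi\|. \tag{6}
$$
For $t\ne\tau$, define
$$
g_t:=g-\mathbf 1\{t>\tau\},\qquad
G_t:=\begin{cases}f^+&\text{if }t<\tau,\\ f^-&\text{if }t>\tau,\end{cases}
$$
where $f^\pm=\max(\pm f,0)$. Then $B_t(g)=B_t(g_t)$, and (6) gives
$$
|g_t|\le\mathbf 1\{|s|\le2\|\xi\|\},\qquad 0\le G_t\le2\|\xi\|\,\mathbf 1\{|s|\le2\|\xi\|\}. \tag{7}
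$$

By Markov's inequality and Lemma G.2, $\mathbb E_tg_t^2\le C\sigma^4/s^4$. Lemma G.1 and the identity $\int_0^1v^{-1/2}\mathrm dt=\pi$ then give
$$
\int_{[0,1]\setminus J}\|B_t(g)\|_2\,\mathrm dt\le\frac{C\sigma^2}{r^2}. \tag{8}
$$
From (7) we also have $G_t\le2\|\xi\|(\sigma^2+4\|\xi\|^2)/(\sigma^2+s^2)$. The same two lemmas yield
$$
\|B_t(G_t)\|_2\le\frac{C}{\sqrt r}\,\frac{\sigma^3}{\sigma^2+s^2}\qquad(t\in J\setminus\{\tau\}). \tag{9}
$$

**Reduction to a remainder.** Put $e_t:=g_t-\mathcal DG_t$. On either side of $\tau$, the function $G_t$ does not depend on $t$. Lemma G.1 therefore gives
$$
B_t(g)=\frac{\mathrm d}{\mathrm dt}B_t(G_t)+B_t(e_t).
$$
Multiply by $\psi$ and integrate by parts on each half of $J$. The two boundary terms at $\tau$ add up to
$$
\psi(\tau)\big(B_\tau(f^+)-B_\tau(f^-)\big)=\psi(\tau)B_\tau(f).
$$
By (9) and $\sigma^2+s^2\ge2\sigma|s|$, the terms at the ends of $J$ have norm at most $C\sigma^2/r^{3/2}$. The term containing $\psi'$ has norm at most $C\sigma^2/\sqrt r$, because
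$$
\int_{\mathbb R}\frac{\sigma^3}{\sigma^2+s^2}\,\mathrm ds=\pi\sigma^2. \tag{10}
$$
In view of (8) and (10), it remains to prove
$$
\|B_t(e_t)\|_2\le\frac C{r^2}\,\frac{\sigma^3}{\sigma^2+s^2}\qquad(t\in J\setminus\{\tau\}). \tag{11}
$$

**The key estimate.** Let $R:V\to\mathbb R$ be convex and $1$-Lipschitz, and let $p(z)$ be a subgradient of $R$ at $Az$. Define the Bregman divergences along the edges of the cube, and their sum, by
$$
q_j(z):=R(Az^j)-R(Az)-\langle p(z),Az^j-Az\rangle\ge0,\qquad Q_R:=\sum_jq_j .
$$
Since $Az^j-Az=(1-2z_j)a_j$,
$$
D_j(R\circ A)=\langle p,a_j\rangle+(1-2z_j)q_j. \tag{12}
$$
Summing over $j$ gives
$$
|\mathcal D(R\circ A)-\langle p,d\rangle|\le Q_R. \tag{13}
$$

**Proposition A.1 (Bregman sums).** *Let $t\in(0,1)$, $\mu:=\min(t,1-t)$ and $\|\alpha\|_2=1$. Set $\omega:=\sigma+\|\xi\|+\sigma|M_\alpha|$. Then*
$$
\mathbb E_t[\omega^3Q_R]\le\frac{C\sigma^4}{\mu}
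\qquad\text{and}\qquad
\big\|(\mathbb E_tq_j)_{j}\big\|_2\le\frac\Delta\mu .
$$

Its proof is in Appendix B.

**Bounding the remainder.** A directional derivative of a finite convex function is attained by one of its subgradients. For $k=1,2$, we can thus choose a subgradient $p_k(z)$ of $\rho_k$ at $Az$ such that $\langle p_k(z),d\rangle$ is the one-sided derivative of $\rho_k$ in direction $d$. Because $\rho$ is a margin, $\langle p_1-p_2,d\rangle=1$.

Let $\rho_3:=\max(\rho_1,\rho_2)$, which is convex and $1$-Lipschitz. Set $p_3:=p_1$ where $g=1$, and $p_3:=p_2$ where $g=0$. In each case the selected function attains the maximum, so $p_3(z)$ is a subgradient of $\rho_3$ at $Az$.

Take $k=2$ if $t<\tau$ and $k=1$ if $t>\tau$. Then
$$
G_t=(\rho_3-\rho_k)\circ A,\qquad g_t=\langle p_3-p_k,d\rangle .
$$
By (13), $|e_t|\le Q:=Q_{\rho_1}+Q_{\rho_2}+Q_{\rho_3}$.

If $e_t(z)\neq0$, then $g_t$ or $G_t$ is nonzero at $z$ or at a neighbor of $z$. By (7) and $\|a_j\|\le\sigma$, this forces $|s|\le2\|\xi(z)\|+2\sigma$.

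Fix a unit vector $\alpha$. On $\{e_t\ne0\}$ we have $\sigma^2+s^2\le5\omega^2$, and everywhere $|M_\alpha|\le\omega/\sigma$. Lemma G.1 and Proposition A.1 give
$$
\langle\alpha,B_t(e_t)\rangle=\frac{\mathbb E_t[e_tM_\alpha]}{v}
\le\frac{5\,\mathbb E_t[\omega^3Q]}{v\,\sigma(\sigma^2+s^2)}
\le\frac C{r^2}\,\frac{\sigma^3}{\sigma^2+s^2}.
$$
Taking the supremum over $\alpha$ proves (11). ∎

## B. Proof of Proposition A.1

**Sketch of the proof.** Up to a linear term, a weighted sum of the $q_j$ is a discrete Laplacian of $R\circ A$. Integration by parts moves one difference onto the test function. The remaining first differences are bounded as in the convex Poincaré inequality (Boucheron et al., 2013).

**Proof.** Let $u:=R\circ A$. Since $|z_j-t|(1-2z_j)=t-z_j$ and $q_j\ge0$, identity (12) gives
$$
\mu q_j\le|z_j-t|\,q_j=(z_j-t)\big(\langle p,a_j\rangle-D_ju\big). \tag{14}
$$
The function $D_ju$ does not depend on $z_j$. Hence, for every function $\chi$ on the cube,
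$$
\mathbb E_t[\chi\,(z_j-t)D_ju]=v\,\mathbb E_t[D_j\chi\,D_ju]. \tag{15}
$$
Write $\mathcal E(\chi):=v\sum_j\mathbb E_t(D_j\chi)^2$. Multiply (14) by $\chi\ge0$, sum over $j$ and take expectations. Using $\|p\|_*\le1$, (15) and Cauchy–Schwarz, we obtain
$$
\mu\,\mathbb E_t[\chi Q_R]\le\mathbb E_t[\chi\|\xi\|]+\sqrt{\mathcal E(\chi)\,\mathcal E(u)}. \tag{16}
$$

Given the other coordinates, each value of $z_j$ has probability at least $v$. Every function $\chi$ therefore satisfies
$$
\mathcal E(\chi)\le\mathbb E_t\sum_j\big((\chi(z)-\chi(z^j))^+\big)^2. \tag{17}
$$
By convexity, $u(z)-u(z^j)\le|\langle p(z),a_j\rangle|$. So (17) and Lemma G.2 give $\mathcal E(u)\le C\sigma^2$.

Next, let $p'(z)$ satisfy $\|p'(z)\|_*\le1$ and $\langle p'(z),\xi(z)\rangle=\|\xi(z)\|$. Then
$$
\omega(z)-\omega(z^j)\le|\langle p'(z),a_j\rangle|+\sigma|\alpha_j|,
$$
and the squares of the right-hand sides sum to at most $C\sigma^2$. We have $(x^3-y^3)^+\le3x^2(x-y)^+$ for $x,y\ge0$, and $\mathbb E_t\omega^4\le C\sigma^4$ by Lemma G.2. Thus (17) gives
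$$
\mathcal E(\omega^3)\le C\sigma^2\,\mathbb E_t\omega^4\le C\sigma^6.
$$
Taking $\chi=\omega^3$ in (16), and using $\|\xi\|\le\omega$, proves the first claim.

For the second claim, let $\beta$ be a unit vector with nonnegative entries. By (14), (15) with $\chi=1$, and Lemma G.2,
$$
\mu\sum_j\beta_j\mathbb E_tq_j\le\mathbb E_t\Big\langle p,\sum_j\beta_j(z_j-t)a_j\Big\rangle\le\mathbb E_t\Big\|\sum_j\beta_j(z_j-t)a_j\Big\|\le\Delta .
$$
Since $\mathbb E_tq_j\ge0$, the supremum over such $\beta$ gives the claim. ∎

## C. Proof of Theorem 3.2

Take expectations in (12) for $R=\rho_1$ and $R=\rho_2$, using the subgradients that define $\nu$. The second claim of Proposition A.1 gives
$$
\|B_\tau(\rho\circ A)-A^\top\mathbb E_\tau[\nu]\|_2\le2\Delta/r. \tag{18}
$$
Together with Theorem 3.1, this proves (a).

For (b), work at rate $t=\tau$. We have $|\rho(Az)-\langle\nu_0,\xi\rangle|\le K\|\xi\|^2$ and $B_\tau(\langle\nu_0,\xi\rangle)=A^\top\nu_0$. Lemmas G.1 and G.2 give
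$$
\|B_\tau(\rho\circ A)-A^\top\nu_0\|_2\le CK\sigma^2/\sqrt r,
$$
and Theorem 3.1 completes the proof. ∎

## D. Proof of Theorem 4.1

Implicit function theorems for differences of convex functions are classical, going back to A. D. Alexandrov; see Veselý & Zajíček (1989). We need a version with explicit constants.

**Lemma D.1 (From a score to a margin).** *Suppose that $h_1(\tau)=h_2(\tau)$. Suppose also that, on $[\tau-\delta,\tau+\delta]$, all slopes of $h_1$ are at least $b+\lambda$ and all slopes of $h_2$ are at most $b-\lambda$. Then there is a $(1/\lambda)$-DC margin with crossing time $\tau$ that has the same sign as $H_1-H_2$ at $td+y$, whenever $|t-\tau|\le\delta/2$ and $\|y\|<\lambda\delta/8$.*

*Proof.* Let $H:=\max(H_1,H_2)$, $b_\pm:=b\pm\lambda/2$ and $I:=[\tau-\delta/2,\tau+\delta/2]$. Fix $y$ with $\|y\|<\lambda\delta/8$, and put $u_j(t):=H_j(td+y)$. Then $|u_j-h_j|\le\|y\|$.

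By convexity, every slope of $u_1$ on $I$ is at least its slope between $\tau-\delta$ and $\tau-\delta/2$. That slope is at least $b+\lambda-4\|y\|/\delta>b_+$. In the same way, comparing with $[\tau+\delta/2,\tau+\delta]$, every slope of $u_2$ on $I$ is less than $b_-$.

At the two ends of $I$, the function $h_1-h_2$ has opposite signs and absolute value at least $\lambda\delta>2\|y\|$. Hence $u_1-u_2$ is strictly increasing on $I$ and vanishes at a single interior point $t_y$. Each of the two convex functions $t\mapsto H(td+y)-b_\pm t$ decreases just before $t_y$ and increases just after it. So $t_y$ minimizes both over $\mathbb R$.

Now define, for all $y\in V$,
$$
m_\pm(y):=\inf_{t\in\mathbb R}\big(H(td+y)-b_\pm t\big).
$$
These infima of $1$-Lipschitz functions are finite at $0$, so they are finite and $1$-Lipschitz everywhere. They are convex, being partial infima of jointly convex functions. They also satisfy $m_\pm(y+sd)=m_\pm(y)+b_\pm s$.

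It follows that $\rho:=(m_+-m_-)/\lambda$ is a $(1/\lambda)$-DC margin. For $\|y\|<\lambda\delta/8$, both infima are attained at $t_y$, so $\rho(td+y)=t-t_y$. This has the required sign, and $t_0=\tau$. ∎

**Proof of the bound.** Apply Lemma D.1 at each $\tau_k$, exchanging $H_1$ and $H_2$ when $\eta_k=-1$. This defines $\rho^{(k)}$. Let $g^{(k)}$ be the indicator of $\rho^{(k)}\circ A\ge0$ if $\eta_k=1$, and of $\rho^{(k)}\circ A>0$ otherwise. Put
$$
\tilde g:=g(0)+\sum_k\eta_kg^{(k)} .
$$

We claim that, for every $t\in[0,1]$, we have $g=\tilde g$ on the event $\|\xi\|<\lambda\delta/8$. On this event,
$$
|\rho^{(k)}(Az)-(t-\tau_k)|\le2\|\xi\|/\lambda<\delta/4 .
$$
So $g^{(k)}=\mathbf 1\{t>\tau_k\}$ for every $k$ with $|t-\tau_k|>\delta/2$.

Suppose first that all $k$ satisfy $|t-\tau_k|>\delta/2$. Conditions 2 and 3 give $|F(t)|\ge\lambda\delta>2\|\xi\|$, so $g$ and $\tilde g$ both equal $\mathbf 1\{F(t)>0\}$.

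Otherwise, exactly one $k$ satisfies $|t-\tau_k|\le\delta/2$. Then $\tilde g=g^{(k)}$ if $\eta_k=1$, and $\tilde g=1-g^{(k)}$ if $\eta_k=-1$. In both cases $\tilde g=g$ by Lemma D.1. This proves the claim.

Since $|g-\tilde g|\le N+1$, Lemmas G.1 and G.2 and Markov's inequality give
$$
\|\phi(g)-\phi(\tilde g)\|_2\le(N+1)\int_0^1\sqrt{\frac{\mathbb P_t(\|\xi\|\ge\lambda\delta/8)}{v}}\,\mathrm dt\le \frac{C(N+1)\sigma^2}{\lambda^2\delta^2}.
$$
Applying Theorem 3.1 to each $g^{(k)}$, with constant $1/\lambda$ and $r=\delta$, proves (5). The statement about normals is (18) with the same parameters.

**Almost every threshold.** The convex functions $h_1,h_2$ are differentiable outside a countable set. The image under $F$ of $\{F'=0\}$ has measure zero. So, for almost every $\theta$, each solution of $F(t)=\theta$ in $[0,1]$ is an interior point at which $h_1$ and $h_2$ have distinct derivatives.

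The one-sided derivatives of a convex function are continuous at every point of differentiability. The slopes of $h_1$ and $h_2$ are therefore separated near each solution. In particular the solutions are isolated, and by compactness there are finitely many. Choose $\delta$ so that condition 1 holds and the slopes are separated on each $I_k$. Then choose $\lambda$ small enough for conditions 2 and 3. ∎

## E. Proof of Theorem 5.1

**Sketch of the proof.** We unmask the features at independent random times. The time spent inside $\Omega$ equals a constant plus the margin at time $\tau$, up to a remainder of order $\sigma^{3/2}$. This is analogous to the representation of sample quantiles due to Bahadur (1966). Bessel's inequality transfers the estimate to Shapley values.

**Reduction to an occupation time.** Keep $f$ and $J$ from Appendix A. Lemmas G.1 and G.2 give $\|\phi(g)\|_2\le\pi$ and $\|B_\tau(f)\|_2\le C_r\sigma$, so we may assume $\sigma\le1$. The proof of (8) used only the Lipschitz property. It thus suffices to bound $\int_JB_t(g)\,\mathrm dt-B_\tau(f)$.

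Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Set
$$
Z_i(t):=\mathbf 1\{U_i\le t\},\qquad \xi_t:=AZ(t)-td,
$$
$$
X:=f(Z(\tau)),\qquad\Theta:=\int_Jg(Z(t))\,\mathrm dt .
$$
Note that $|X|\le\|\xi_\tau\|$. Also $\sum_i\|a_i\|^2=\mathbb E\|A\varepsilon\|^2\le C\sigma^2$, by Lemma G.2.

The variables
$$
\zeta_i:=\tfrac2r\big(\mathbf 1\{U_i\le r/2\}-\mathbf 1\{U_i>1-r/2\}\big)
$$
are independent and centered, with variance $4/r$. For $t\in J$ we have $\mathbb E[\zeta_iZ_i(t)]=1$, and hence $\mathbb E[\zeta_iu(Z(t))]=B_t(u)_i$ for every $u$. Bessel's inequality gives
$$
\Big\|\int_JB_t(g)\,\mathrm dt-B_\tau(f)\Big\|_2^2\le\frac4r\,\mathbb E\big(\Theta-\tfrac r2-X\big)^2. \tag{19}
$$

Let $\Theta_0:=\int_{-r/2}^{r/2}\mathbf 1\{s+X\ge0\}\,\mathrm ds$. Then
$$
|\Theta_0-r/2-X|=(|X|-r/2)^+\le X^2/r,
$$
which has $L^2$ norm at most $C_r\sigma^2$.

Put $\gamma_s:=\|\xi_{\tau+s}-\xi_\tau\|$. Since $\rho$ is a $1$-Lipschitz margin, $|f(Z(\tau+s))-(s+X)|\le\gamma_s$. Therefore
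$$
|\Theta-\Theta_0|\le\int_{-r/2}^{r/2}\mathbf 1\{|s+X|\le\gamma_s\}\,\mathrm ds .
$$
We split this integral at $|s|=\ell:=\min(\sigma+2|X|,\,r/2)$.

**Distant times.** If $\ell<|s|\le r/2$, then $|s|>\sigma$ and $|s+X|\ge|s|/2$. Up to sign, $\xi_{\tau+s}-\xi_\tau=\sum_iY_ia_i$, where the $Y_i$ are independent centered Bernoulli$(|s|)$ variables. Expanding the fourth power gives
$$
\mathbb E\gamma_s^4\le3\Big(\sum_i\mathbb EY_i^2\,\|a_i\|^2\Big)^2+\sum_i\mathbb EY_i^4\,\|a_i\|^4\le C|s|\sigma^4 .
$$
By the inequalities of Minkowski and Markov, this part of the integral has $L^2$ norm at most
$$
\int_{\sigma<|s|\le r/2}\mathbb P(\gamma_s\ge|s|/2)^{1/2}\,\mathrm ds\le C\sigma^2\int_\sigma^\infty s^{-3/2}\,\mathrm ds\le C\sigma^{3/2}.
$$

**Nearby times.** The part with $|s|\le\ell$ is at most $2\sup_{|s|\le\ell}\gamma_s$. Condition on $Z(\tau)$, which fixes $\ell$. For $t\ge\tau$, the process $N_t:=\xi_t/(1-t)$ is a martingale. The coordinates $Z_i$ remain independent, so
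$$
\mathbb E\big[\|N_{\tau+\ell}-N_\tau\|^2\mid Z(\tau)\big]\le\frac{\ell\,\sum_i\|a_i\|^2}{(1-\tau)(1-\tau-\ell)^2}\le C_r\sigma^2\ell .
$$
Moreover,
$$
\xi_t-\xi_\tau=(1-t)(N_t-N_\tau)-\frac{t-\tau}{1-\tau}\,\xi_\tau .
$$
Apply Doob's $L^2$ inequality to $\|N_t-N_\tau\|$. Times $t\le\tau$ are treated in the same way, after replacing each $U_i$ by $1-U_i$. We obtain
$$
\mathbb E\Big[\sup_{|s|\le\ell}\gamma_s^2\ \Big|\ Z(\tau)\Big]\le C_r\big(\sigma^2\ell+\ell^2\|\xi_\tau\|^2\big).
$$
Since $\ell\le\sigma+2\|\xi_\tau\|$ and $\sigma\le1$, the right-hand side has expectation at most $C_r\sigma^3$. Combining the three estimates bounds (19) by $C_r\sigma^3$. ∎

## F. Proof of Theorem 5.2

**Part (a).** Take $V=\mathbb R$, $\rho(y)=y-1/2$ and $\Omega=\{\rho\ge0\}$. There are $k$ heavy features of weight $1/k$. There are $N$ light features of weights $\alpha_j/(kN)$, where $\alpha\in\{\pm1\}^N$ has sum zero. We extend $\alpha$ by zero on the heavy features. Then $d=1$, $\sigma^2\le2/k$ and $\Delta\le1/k$.

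Let $X$ be the number of unmasked heavy features minus $k/2$, and let $Y:=\langle\alpha,z\rangle=M_\alpha$. The light features contribute less than $1/k$ in absolute value, so
$$
g=\mathbf 1\{X>0\}+\mathbf 1\{X=0\}\,\mathbf 1\{Y\ge0\}.
$$
The variables $X$ and $Y$ are independent, and $Y$ is centered. By Lemma G.1,
$$
\langle\alpha,\phi(g)\rangle=\int_0^1\frac{\mathbb P_t(X=0)\,\mathbb E_t|Y|}{2v}\,\mathrm dt .
$$

For $t\in[1/4,3/4]$ we have $\mathbb E_tY^2\ge3N/16$ and $\mathbb E_tY^4\le3N^2$. Hölder's inequality gives
$$
\mathbb E_t|Y|\ge(\mathbb E_tY^2)^{3/2}(\mathbb E_tY^4)^{-1/2}\ge c\sqrt N.
$$
The function $t\mapsto\mathbb P_t(X=0)$ is unimodal, symmetric about $1/2$, and has integral $1/(k+1)$. At least half of this integral comes from $[1/4,3/4]$. Hence $\langle\alpha,\phi(g)\rangle\ge c\sqrt N/k$.

On the other hand, $B_\tau(\rho\circ A)$ is the weight vector, whose inner product with $\alpha$ is $1/k$. For large $N$, the two inner products differ by at least $c\sqrt N/k$. Dividing by the dual norm of $\alpha$, which is $N^{1-1/p}$, proves (a).

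**Part (b).** Let $n\ge64$ be even, and give $V=\mathbb R\times\mathbb R^n$ the Euclidean norm. With $\bar z:=\frac1n\sum_iz_i$, define
$$
Az:=(\bar z,\,w(z)),\qquad w(z):=\tfrac1n\,(z_i-\bar z)_{i\le n} .
$$
Then $d=(1,0)$ and $\|a_i\|\le\sqrt2/n$.

Fix $\alpha\in\{\pm1\}^n$ with sum zero, and set
$$
X:=\sum_iz_i-\frac n2,\qquad Y:=\langle\alpha,z\rangle,\qquad\kappa:=\min\big(|X|,\,(2\sqrt n-|X|)^+\big).
$$
Let $T(z)$ be $Y$ clipped to $[-\kappa,\kappa]$. Then $|T|\le\min(|X|,\sqrt n)$. If $z$ and $z'$ are at Hamming distance $h$, then
$$
|T(z)-T(z')|\le\min(h,2\sqrt n)\le\sqrt{2h}\,n^{1/4}.
$$

If $T(z)\ne T(z')$, then $|X|<2\sqrt n$ at one of the two points. Hence $|X(z)-X(z')|\le\min(h,3n/4)$, and
$$
n^2\|w(z)-w(z')\|_2^2=h-\frac{(X(z)-X(z'))^2}{n}\ge\frac h4 .
$$
It follows that $\Gamma(w(z)):=T(z)/(3n^{5/4})$ is well defined and $1$-Lipschitz, with $\Gamma(0)=0$. Extend it to $\mathbb R^n$ by $\Gamma(w):=\min_z\big(\Gamma(w(z))+\|w-w(z)\|_2\big)$. Then
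$$
\rho(x,w):=x-\tfrac12+\Gamma(w)
$$
is a $\sqrt2$-Lipschitz margin with $\tau=1/2$. Let $\Omega=\{\rho\ge0\}$.

We have $\rho(Az)=X/n+T/(3n^{5/4})$ and $|T|\le|X|$, so $g=\mathbf 1\{X\ge0\}$. By symmetry, $\langle\alpha,\phi(g)\rangle=0$. In contrast, Lemma G.1 and $\mathbb E_{1/2}[XY]=0$ give
$$
\langle\alpha,B_{1/2}(\rho\circ A)\rangle=\frac{4\,\mathbb E_{1/2}[TY]}{3n^{5/4}} .
$$
The product $TY$ is nonnegative. It is at least $n/4$ when $\sqrt n/2\le|X|\le\sqrt n$ and $|Y|\ge\sqrt n/2$. The probability of this event has a positive limit, since $(X,Y)/\sqrt n$ converges in law to a centered Gaussian with covariance $I_2/4$. The last display is therefore at least $cn^{-1/4}$ for large $n$. Dividing by $\|\alpha\|_2=\sqrt n$ proves (b). ∎

## G. Technical results

**Lemma G.1 (Banzhaf calculus).** *For $u:\{0,1\}^n\to\mathbb R$, $t\in(0,1)$ and $\alpha\in\mathbb R^n$,*
$$
\langle\alpha,B_t(u)\rangle=\frac{\mathbb E_t[uM_\alpha]}v,\qquad
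\|B_t(u)\|_2\le\sqrt{\frac{\mathbb E_tu^2}{v}},\qquad
\frac{\mathrm d}{\mathrm dt}B_t(u)=B_t(\mathcal Du).
$$

*Proof.* Averaging over $z_i$ gives $\mathbb E_t[(z_i-t)u]=v\,\mathbb E_tD_iu$, which is the first claim. The second follows from Cauchy–Schwarz and $\mathbb E_tM_\alpha^2=v\|\alpha\|_2^2$. For the third, the chain rule applied to the multilinear extension gives $\frac{\mathrm d}{\mathrm dt}\mathbb E_tu=\mathbb E_t\mathcal Du$. Apply this to $D_iu$, and use that the operators $D_j$ commute. ∎

**Lemma G.2 (Moments).** *For vectors $b_i$ in a normed space and $q\ge1$,*
$$
\mathbb E_t\Big\|\sum_i(z_i-t)b_i\Big\|^q\le\mathbb E\Big\|\sum_i\varepsilon_ib_i\Big\|^q .
$$
*For $1\le q\le6$, we have $\mathbb E_t\|\xi\|^q\le\mathbb E\|A\varepsilon\|^q\le C\sigma^q$. Furthermore,*
$$
\mathbb E_tM_\alpha^4\le3\|\alpha\|_2^4,\qquad\|a_j\|\le\sigma,\qquad\|A^\top p\|_2\le C\sigma\|p\|_* .
$$

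*Proof.* Let $z'$ be an independent copy of $z$. By Jensen's inequality, replacing $z_i-t$ by $z_i-z_i'$ cannot decrease the left-hand side. Given the set $\{i:z_i\ne z_i'\}$, the resulting sum is a Rademacher sum over that set. Adding the missing independent centered terms cannot decrease the moment, again by Jensen's inequality. This proves the first claim, and its scalar case gives the bound on $M_\alpha$.

Kahane's inequality (Ledoux & Talagrand, 1991, Theorem 4.7) states that $(\mathbb E\|A\varepsilon\|^q)^{1/q}\le K_q\,\mathbb E\|A\varepsilon\|$ in every normed space, where $K_q$ depends only on $q$. This gives the bounds for $q\le6$.

Averaging over all signs except $\varepsilon_j$ gives $\|a_j\|\le\sigma$. Finally,
$$
\|A^\top p\|_2^2=\mathbb E\langle p,A\varepsilon\rangle^2\le\|p\|_*^2\,\mathbb E\|A\varepsilon\|^2\le C\sigma^2\|p\|_*^2 . \qquad ∎
$$
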